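\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.35cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}^{\mathrm{RL2ML}}_{\gamma,N}}
\newcommand{\g}{\hat g^{\mathrm{RL2ML}}_{\gamma,N}}
\newcommand{\al}{\alpha_K^{(\gamma,N)}}

\title{\textbf{Shuffling the Rollouts: A Short Proof That the RL2ML Estimator Is Unbiased}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Reinforcement Learning with Verifiable Rewards (RLVR), the weight given to a group of rollouts determines the objective that training follows on average. Zheng's RL2ML estimator scales the mean successful score by a ratio of Gamma functions, and is exactly unbiased for the gradient of a truncated power-likelihood objective. Existing proofs express the weight as a hypergeometric sum and evaluate it by the Chu--Vandermonde identity. This paper gives a short, self-contained proof in which that sum never arises. The score of the first successful rollout, weighted by its position, is unbiased by independence alone. Averaging it over the orderings of the group gives the RL2ML estimator, because inserting a failure at random into a list of length $n$ multiplies its mean by $(n+\gamma)/(n+1)$. The argument covers every real exponent $\gamma\ge0$ and every rollout budget.
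\end{abstract}

\section{Introduction}
Consider a model that answers a prompt $x$ correctly with probability $p=p_\theta(x)$. Ordinary reinforcement learning follows $\nabla_\theta p$, and maximum likelihood follows $p^{-1}\nabla_\theta p$. These are the cases $\gamma=0$ and $\gamma=1$ of the power-likelihood gradient
\begin{align*}
p^{-\gamma}\nabla_\theta p=\sum_{\ell=0}^{\infty}\frac{(\gamma)_\ell}{\ell!}(1-p)^\ell\,\nabla_\theta p,
\end{align*}
where $(\gamma)_\ell=\gamma(\gamma+1)\cdots(\gamma+\ell-1)$ and $(\gamma)_0=1$. The main theorem of RL2ML \cite[Theorem~3.2]{rl2ml} gives a closed-form unbiased estimator of the first $N$ terms of this series from $N$ rollouts. It extends the case $\gamma=1$, on which MaxRL is built \cite{maxrl}.

The original proof takes several computations to reach the closed form. It writes the expected update as a Bernstein polynomial, converts each power of $1-p$ to the Bernstein basis, recognizes the collected coefficients as a ${}_2F_1$ series, and applies the Chu--Vandermonde identity. A later derivation for PowerRL \cite{powerrl} reaches the same series by counting subsets of failed rollouts, and uses the same identity.

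This paper makes two observations that remove these computations. First, the truncated series has an immediate unbiased estimator once the order of the rollouts is kept: the factor $(1-p)^\ell$ is the probability that the first $\ell$ rollouts fail. Second, the average of that estimator over all orderings can be found by inserting the failures one at a time. Each insertion contributes one factor of the closed form. The only algebra needed for this is
\begin{align*}
(\ell+\gamma)+(n-\ell)=n+\gamma .
\end{align*}
The resulting proof uses no binomial distribution, no change of basis and no summation theorem. It also produces the coefficient, which need not be guessed in advance.

Section~\ref{sec:prelim} fixes notation and recalls the estimator. Section~\ref{sec:shuffle} states the shuffle identity and the theorem. Section~\ref{sec:related} compares the argument with earlier ones and credits its ingredients, and Section~\ref{sec:conclusion} summarizes. Appendix~\ref{app:proofs} contains the complete proof.

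\section{Preliminaries}
\label{sec:prelim}

\subsection{Basic Definitions}
The setting is that of \cite{rl2ml}. Fix a prompt $x$; all expectations are conditional on it. A rollout $z\sim m_\theta(\cdot\mid x)$ has a reward $r(z)\in\{0,1\}$, which does not depend on $\theta$, and a score $S(z):=\nabla_\theta\log m_\theta(z\mid x)$. We call $z$ a success if $r(z)=1$ and a failure otherwise, and set $p:=\E[r(z)]$.

As in \cite{rl2ml}, the score is taken to be integrable and differentiation is allowed under the sum over rollouts. Both conditions hold, for example, for a differentiable softmax policy with bounded response length. They give the usual score-function identity \cite{williams}:
\begin{align}
\E[r(z)S(z)]=\sum_z r(z)\nabla_\theta m_\theta(z\mid x)=\nabla_\theta p .
\label{eq:score}
\end{align}
A group consists of $N$ independent rollouts $z_1,\ldots,z_N$, with rewards $r_i$ and scores $S_i$. Its success count is $K:=\sum_i r_i$. For $K\ge1$, its mean successful score is $\bar S_K:=K^{-1}\sum_i r_iS_i$.

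\subsection{RL2ML Objective and Estimator}
For real $\gamma\ge0$, put $c_\ell:=(\gamma)_\ell/\ell!$. Equivalently,
\begin{align}
c_0=1,\qquad (\ell+1)c_{\ell+1}=(\ell+\gamma)c_\ell .
\label{eq:rec}
\end{align}
The truncated RL2ML objective is
\begin{align}
\J(x):=\sum_{k=1}^N\frac{c_{k-1}}{k}\,\mathrm{pass@}k(x),\quad\text{where}\quad \mathrm{pass@}k(x)=1-(1-p)^k .
\label{eq:obj}
\end{align}
The RL2ML estimator $\g(x)$ equals $0$ when $K=0$ and $\al\bar S_K$ when $K\ge1$, with update scale
\begin{align}
\al:=\frac{\Gamma(N+\gamma)}{\Gamma(N+1)}\frac{\Gamma(K+1)}{\Gamma(K+\gamma)}
=\prod_{n=K}^{N-1}\frac{n+\gamma}{n+1}.
\label{eq:alpha}
\end{align}
The second equality is $\Gamma(t+1)=t\,\Gamma(t)$, and an empty product equals $1$.

\section{RL2ML as a Shuffled First-Success Estimator}
\label{sec:shuffle}

\subsection{First-Success Estimator}
For an ordered list $u$ of rollouts, of any length, define
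\begin{align*}
h(u):=
\begin{cases}
c_\ell\,s, & \text{if $u$ begins with $\ell\ge0$ failures followed by a success with score $s$},\\
0, & \text{if $u$ contains no success}.
\end{cases}
\end{align*}
Thus $h$ reads the list only as far as its first success. Averaging over the order turns it into the RL2ML estimator.

\begin{proposition}[Shuffle identity]
\label{prop:shuffle}
For every realized group $z_1,\ldots,z_N$,
\begin{align*}
\frac1{N!}\sum_{\pi}h(z_{\pi(1)},\ldots,z_{\pi(N)})=\g(x),
\end{align*}
where $\pi$ ranges over the permutations of $\{1,\ldots,N\}$.
\end{proposition}

Appendix~\ref{app:shuffle} proves this by insertion. As an illustration, take $N=3$ and a single success with score $s$. After a shuffle, that success is preceded by $0$, $1$ or $2$ failures with equal probability, so the average of $h$ is
\begin{align*}
\frac13\Bigl(1+\gamma+\frac{\gamma(\gamma+1)}2\Bigr)s
=\frac{1+\gamma}{2}\cdot\frac{2+\gamma}{3}\,s
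=\alpha_1^{(\gamma,3)}s .
\end{align*}

\subsection{Exact Unbiasedness}

\begin{theorem}[Unbiasedness of the RL2ML estimator; Zheng \cite{rl2ml}]
\label{thm:main}
For every real $\gamma\ge0$, every integer $N\ge1$ and every prompt $x$,
\begin{align*}
\E[\g(x)\mid x]=\nabla_\theta\J(x).
\end{align*}
\end{theorem}

Appendix~\ref{app:main} deduces the theorem: $h$ is unbiased term by term, and shuffling does not change the law of the group. No step divides by $\gamma$, $p$ or $1-p$, so boundary values need no separate treatment. The control-variate form in \cite{rl2ml} subtracts the mean-zero vector $N^{-1}\sum_iS_i$ and therefore has the same expectation.

\subsection{Role of \texorpdfstring{$\gamma$}{gamma} in the Insertion Step}
The following two remarks are not needed for the theorem.

First, the proof interprets the update-scale transition found in \cite{rl2ml}. The successes alone have scale $1$, and each failure multiplies the scale by a factor $(n+\gamma)/(n+1)$. A failure therefore shrinks the update when $\gamma<1$, has no effect when $\gamma=1$, and enlarges it when $\gamma>1$.

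Second, the insertion step singles out the power family. Suppose that $h$ is built from an arbitrary sequence $(c_\ell)$ with $c_0=1$, and that inserting a failure multiplies its mean by a factor $\lambda_n/(n+1)$ depending only on the length $n$. This says that
\begin{align*}
(\ell+1)c_{\ell+1}+(n-\ell)c_\ell=\lambda_nc_\ell\quad\text{for all }0\le\ell<n .
\end{align*}
Taking $\ell=0$ gives $\lambda_n=n+c_1$. Substituting this back gives Eq.~\eqref{eq:rec} with $\gamma=c_1$.

\section{Related Work}
\label{sec:related}

\paragraph{Earlier proofs of unbiasedness.}
Davis and Recht \cite{objective} show that advantages depending on the success count induce Bernstein-polynomial weights. Both they and Tajwar et al.\ \cite{maxrl} treat $\gamma=1$, where the update scale is constant. Theorem~\ref{thm:main} is due to Zheng, whose proof occupies Appendices A.1--A.4 of \cite{rl2ml}. Liu et al.\ \cite[Appendix~A.5]{powerrl} obtain the same weights, in product form and with exponent $1-\gamma$. They estimate $(1-p)^m$ by the fraction of $m$-subsets of the other rollouts that contain only failures. Both general proofs first establish that a success should receive the weight
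\begin{align*}
\sum_{m=0}^{N-K}c_m\binom{N-K}{m}\Big/\binom{N-1}{m},
\end{align*}
and then evaluate this sum by Chu--Vandermonde. Here the one-line computation in Eq.~\eqref{eq:insert} replaces both the derivation of the sum and its evaluation. One could instead shorten the Bernstein route by quoting the classical identity for partial binomial sums \cite[Eq.~(5.19)]{gkp}. That would still require the Bernstein representation, a conversion of its coefficients to generalized binomial coefficients, and a proof of the identity.

\paragraph{Symmetrization and first-success estimators.}
Averaging an unbiased estimator over orderings of the sample is a classical device of Halmos \cite{halmos} and Hoeffding \cite{hoeffding}, and an instance of Rao--Blackwellization \cite{blackwell}. Walder and Karkhanis \cite{pkpo} average over subsets to estimate pass@$k$ and its gradient. Estimating a function of $p$ from a waiting time belongs to inverse binomial sampling \cite{degroot}. Davis and Recht \cite{objective} note that scores collected by sampling until success are unbiased for $\nabla_\theta\log p$, and \cite{seqpass} applies conditioning to first-hit estimators of pass@$k$ values.

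\paragraph{Random insertion.}
Building a random permutation by successive insertions is also standard. In our construction, the gaps before and after the first success evolve as the two colors of a P\'olya urn \cite{urns}, and Eq.~\eqref{eq:insert} is a form of the familiar rising-factorial martingale of that urn. No result about urns is assumed. What this paper adds is the identification of RL2ML as a symmetrized first-success estimator, and the proof of Theorem~\ref{thm:main} that follows from it.

\section{Conclusion}
\label{sec:conclusion}
The RL2ML estimator is the position-weighted score of the first success, averaged over all orderings of the rollout group. Reading the group from left to right gives the truncated power series, one term per position. Building the group by insertion gives the update scale, one factor per failure. Exact unbiasedness follows because these are two ways of computing the same expectation.

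\appendix
\section*{Appendix}

\section{Proofs and Derivations}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:shuffle}}
\label{app:shuffle}

\paragraph{Restatement of Proposition~\ref{prop:shuffle}.}
For a fixed group, the mean of $h$ over a uniformly random ordering is $\g(x)$.

\paragraph{Proof.}
Both sides vanish if $K=0$, so let $K\ge1$. Put the $K$ successes in uniformly random order, and then insert the failures one at a time, each into a uniformly chosen gap of the current list, the two ends included. Every ordering of the $N$ indexed rollouts arises from exactly one sequence of choices, so the final ordering is uniform.

Before any insertion, $h$ is the score of a uniformly chosen success and has mean $\bar S_K$. Suppose that the current list $u$ has length $n$ and begins with $\ell$ failures followed by a success with score $s$. Of its $n+1$ gaps, $\ell+1$ lie before that success and $n-\ell$ lie after it. By Eq.~\eqref{eq:rec}, the mean of $h$ after the next insertion, given $u$, is
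\begin{align}
\frac{(\ell+1)c_{\ell+1}+(n-\ell)c_\ell}{n+1}\,s
=\frac{(\ell+\gamma)+(n-\ell)}{n+1}\,c_\ell\,s
=\frac{n+\gamma}{n+1}\,h(u).
\label{eq:insert}
\end{align}
The factor depends only on $n$, and the insertions occur at $n=K,\ldots,N-1$. By Eq.~\eqref{eq:alpha}, the final mean is $\al\bar S_K$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Restatement of Theorem~\ref{thm:main}.}
For all $\gamma\ge0$ and $N\ge1$, $\E[\g(x)\mid x]=\nabla_\theta\J(x)$.

\paragraph{Proof.}
Every reordering of $(z_1,\ldots,z_N)$ has the same law. By Proposition~\ref{prop:shuffle}, $\g(x)$ therefore has the same mean as
\begin{align*}
h(z_1,\ldots,z_N)=\sum_{k=1}^N c_{k-1}\,(1-r_1)\cdots(1-r_{k-1})\,r_kS_k .
\end{align*}
By independence and Eq.~\eqref{eq:score}, this mean is $\sum_{k=1}^N c_{k-1}(1-p)^{k-1}\nabla_\theta p$, which is the term-by-term gradient of Eq.~\eqref{eq:obj}. \qed

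\end{document}
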